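# Compact and Backward-Stable Triangular Inverses for Delta-Rule Linear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chunkwise Delta-Rule attention inverts an $n\times n$ triangular matrix per chunk and passes the inverse to low-precision matrix cores. Sobczyk et al. showed that these matrices have condition number at most $n^2$, and that $\log(1/\epsilon)+O(\log n)$ bits suffice to invert them to accuracy $\epsilon$. We determine how far these bounds can be improved. The worst-case condition number is asymptotic to $c_*n^{3/2}$, with $c_*\approx0.421$. For small $\epsilon$, an input rounded to nearest needs $\log_2(n/\epsilon)\pm O(1)$ significand bits.

Our main result is that the stored inverse needs exponentially fewer bits in $n$. After a diagonal scaling by the square roots of the learning rates, and for $\epsilon\le c/\sqrt{\log n}$, the optimal word length over all fixed scalar number formats is $\log_2(1/\epsilon)+\log_2\log_2n\pm O(1)$. It is attained by an ordinary floating point matrix whose *backward* error in the spectral norm is at most eight unit roundoffs. On a slightly finer format, a randomized $O(n^3)$ algorithm with wide accumulators also attains the optimal word length. When the rest of the layer is evaluated exactly, these inverses keep it non-expansive at every sequence length.

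## 1 Introduction

Linear attention replaces the growing cache of a Transformer by a state of fixed size. DeltaNet [17, 21], Gated DeltaNet [22] and Kimi Delta Attention [12] update this state with the Delta-Rule. To use matrix cores, they process a chunk of $n$ tokens at once, which requires the inverse of

$$A_\Delta=I+BL,\qquad L_{ij}=\begin{cases}k_i^\top\Gamma_i\Gamma_j^{-1}k_j,& i>j,\\ 0,& i\le j.\end{cases}$$

Here the keys $k_i\in\mathbb R^d$ have unit length, $B=\operatorname{diag}(\beta_1,\dots,\beta_n)$ contains learning rates in $(0,1]$, and $\Gamma_i=\operatorname{diag}(a_1\odot\dots\odot a_i)$ accumulates gates $a_i\in(0,1]^d$. Following Sobczyk et al. [18], we call $A_\Delta$ a *$\Delta$-matrix*. The dimension $d$ is unrestricted.

We call $A=B^{-1/2}A_\Delta B^{1/2}$ the *balanced form*. It equals $A_\Delta$ when the learning rate is constant. The layer only uses $A_\Delta^{-1}B=B^{1/2}A^{-1}B^{1/2}$, so it is enough to store $A^{-1}$.

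**Table 1: Summary of bounds.** Rows marked † concern the balanced form and $\epsilon\le c/\sqrt{\log n}$.

| Quantity | Bound from [18] | This work |
|---|---|---|
| Worst-case condition number of $A_\Delta$ | $\le n^2$ | $(c_*+o(1))n^{3/2}$ |
| Significand of an input rounded to nearest, $\epsilon\le1/16$ | $\log(1/\epsilon)+O(\log n)$ | $\log(n/\epsilon)\pm O(1)$ |
| Significand of the stored inverse † | $\log(1/\epsilon)+O(\log n)$, forward error | $\log(1/\epsilon)+O(1)$, backward error |
| Bits per stored entry, best fixed format † | – | $\log(1/\epsilon)+\log\log n\pm O(1)$ |

### 1.1 Motivation and Contributions

The bounds of [18] use one precision for the entire computation. Accelerators, however, have wide accumulators and narrow operands, and the inverse is used as an operand. Its accuracy matters. Park et al. [16] describe how an inaccurate inverse makes the state grow until it overflows, and Zhang et al. [23] evaluate quantized inverses experimentally. We ask how short the entries of a good inverse can be.

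Let $w(n,\epsilon)$ be the least value of $\log|\mathcal Q|$ over all sets $\mathcal Q\subset\mathbb R$ with the following property. For every balanced $n\times n$ $\Delta$-matrix $A$, some unit lower triangular $\widetilde X$ with entries in $\mathcal Q$ satisfies $\|\widetilde X^{-1}-A\|\le\epsilon$. This covers floating point, fixed point and arbitrary lookup tables.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that, for $n\ge4$ and $0<\epsilon\le c/\sqrt{\log n}$,*

$$w(n,\epsilon)=\log(1/\epsilon)+\log\log n\pm O(1).$$

*The same formula holds if we only require $\|\widetilde X-A^{-1}\|\le\epsilon\|A^{-1}\|$.*

Our contributions are the following.

**Dimension-free backward error.** We round the inverse during substitution and write each rounding error back into the input. In floating point with unit roundoff $u\le1/(32\sqrt{\ln 2n})$, suitable rounding directions give backward error at most $8u$ for every balanced $\Delta$-matrix (Theorem 3.1). The difficulty is that each rounding changes the numbers that remain to be rounded, and hence the sizes of later errors.

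**Matching lower bounds.** No fixed scalar format saves more than a constant number of bits (Proposition 3.2). The $\log n$ term of [18] cannot be removed once the input has been rounded to nearest (Proposition 3.1).

**Sharp conditioning.** We find the worst-case condition number of $A_\Delta$, including its leading constant (Proposition 2.2).

Our algorithm has $n-1$ sequential steps, like the column sweep in [18]. We do not match the $O(\log n)$ matrix products of the fastest methods there, and we report no experiments.

## 2 Preliminaries

Throughout, $\log$ is in base two, $\ell=\ln(2n)$ and $n\ge2$. Norms are Euclidean for vectors and spectral for matrices. A *line* of a matrix is a row or a column.

### 2.1 Floating point model

A format with $t$ significand bits has unit roundoff $u=2^{-t}$ and spacing $2u\cdot2^e$ on $[2^e,2^{e+1}]$. Thus $t=8$ for bfloat16 and $t=11$ for float16.

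We need only a short exponent range. Let $\mu$ be the largest power of two not exceeding $1/(2\sqrt n)$, and let $h\in[\mu,1]$ be a power of two. Define the symmetric grid $\mathbb F_{t,h}\subset[-2,2]$ to have

- spacing $2u\mu$ on $[0,\mu]$, starting from $0$;
- spacing $2u\min\{2^e,h\}$ on $[2^e,2^{e+1}]$, for $\mu\le2^e\le1$.

For $h=1$ this is ordinary floating point with gradual underflow. A smaller $h$ gives the largest numbers additional digits. Counting points,

$$|\mathbb F_{t,h}|=1+2^t\big(\log(h/\mu)+2/h\big).\tag{1}$$

This is $O(2^t\log n)$ whenever $h\ge1/(2\sqrt\ell)$.

Write $\langle y\rangle=\max\{|y|,\mu\}$. If $y$ lies in the closed interval between two consecutive grid points, the length $g$ of that interval satisfies

$$g\le2u\min\{\langle y\rangle,h\}.\tag{2}$$

*Stochastic rounding* picks one of the two neighbouring grid points so that the error has conditional mean zero (see e.g. [6]).

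### 2.2 Numerical stability

Matrix inversion is usually analyzed through forward errors or residuals [11, Ch. 14]. We use a stronger notion.

**Definition 2.1.** The *backward error* of a unit lower triangular matrix $\widetilde X$, as an inverse of $A$, is $\|\widetilde X^{-1}-A\|$.

We do not divide by $\|A\|$, which can be of order $n$. This absolute error controls the layer. For one value coordinate $v_i$, the exact state evolves as

$$s_i=(I-\beta_ik_ik_i^\top)\operatorname{diag}(a_i)s_{i-1}+\beta_iv_ik_i.$$

**Proposition 2.1.** *Suppose that every chunk uses an inverse of its balanced matrix with backward error at most $\eta\le1/4$, and that all other operations are exact. After any number $m$ of tokens, the computed state satisfies*

$$\|\widetilde s_m-s_m\|\le\eta\Big(2\|s_0\|+4\big(\textstyle\sum_{i\le m}\beta_iv_i^2\big)^{1/2}\Big).$$

*If all values are zero, then $\|\widetilde s_m\|\le\|s_0\|$.*

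*Proof.* See Appendix A. ∎

### 2.3 Triangular matrices and their condition number

Let $\mathcal A_n$ be the set of unit lower triangular $n\times n$ matrices with $A+A^\top\succeq I$. Amirkhanyan and Cheng [1] showed that balanced $\Delta$-matrices lie in $\mathcal A_n$, so that their inverses have norm at most $2$. Appendix A also gives a derivation.

Conversely, if $A\in\mathcal A_n$, then $G=A+A^\top-I$ is positive semidefinite with unit diagonal, and is the Gram matrix of $n$ unit keys. Hence $A$ is a $\Delta$-matrix with all learning rates and gates equal to one. In particular, $|A_{ij}|\le1$ and $\|A\|\le n$.

**Lemma 2.1.** *Let $A\in\mathcal A_n$ and $X=A^{-1}$. Then $\|X-I\|\le1$. If $E$ is strictly lower triangular with $\|E\|\le1/4$, then $V=(A+E)^{-1}$ has $\|V\|\le4$, and its lines have norm at most $2$.*

*Proof.* First, $I-(X-I)(X-I)^\top=XGX^\top\succeq0$. Next, $(A+E)+(A+E)^\top\succeq I/2$, so both $VV^\top$ and $V^\top V$ are at most $2(V+V^\top)$. Taking norms gives $\|V\|\le4$. Taking diagonal entries and using $V_{ii}=1$ gives the bound on lines. ∎

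Since $V-X=-VEX$, a backward error $\eta\le1/4$ implies a relative forward error of at most $4\eta$.

The balanced form thus has condition number at most $2n$. It is suggested in [18] that scaling down the off-diagonal entries should usually improve conditioning. In the worst case, unequal learning rates make it worse by a factor of order $\sqrt n$.

**Proposition 2.2.** *The supremum of $\kappa_2(A_\Delta)$ over $n\times n$ $\Delta$-matrices is $c_*n^{3/2}+O(n^{5/4})$, where*

$$c_*=\max_{0<\theta<\pi/2}\sqrt{\frac{\cot\theta}{(\theta+\cot\theta)^3}}\approx0.421.$$

*Proof.* See Appendix B.1. ∎

## 3 Analysis of methods

We first prove the lower bounds for the input and for the stored inverse. We then give the construction.

### 3.1 Methods that read a rounded input

In this subsection only, the exponent range is unbounded.

**Proposition 3.1.** *Let $0<\epsilon\le1/16$. Suppose an algorithm sees only $A_\Delta$ rounded to nearest with $t$ significand bits. To achieve relative forward error $\epsilon$ on all $\Delta$-matrices, $t\ge\log((n-1)/\epsilon)-7$ is necessary. With exact subsequent arithmetic, $t\ge\log(n/\epsilon)+2$ is sufficient.*

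*Proof.* Let $\zeta_i=(-1)^i$, and let $A_\delta$ be unit lower triangular with entries $\frac12+\delta\zeta_i\zeta_j$ for $i>j$. Take $\delta=u/5$. Both $A_0$ and $A_\delta$ round to $A_0$. Both lie in $\mathcal A_n$, because

$$A_\delta+A_\delta^\top-I=(\tfrac12-\delta)I+\tfrac12\mathbf 1\mathbf 1^\top+\delta\zeta\zeta^\top.$$

Put $x=\delta(n-1)$. The entries of $A_0^\top\zeta$ are at most $1$ in magnitude, and those of $A_\delta\zeta$ are at most $1+x$. Moreover,

$$(A_0^\top\zeta)^\top(A_0^{-1}-A_\delta^{-1})(A_\delta\zeta)=\zeta^\top(A_\delta-A_0)\zeta=nx/2.$$

Therefore $\|A_0^{-1}-A_\delta^{-1}\|\ge x/(2+2x)$. A common output can serve both inputs only if this distance is at most $4\epsilon$. This forces $x\le16\epsilon$, that is, $u\le80\epsilon/(n-1)$.

For sufficiency, the rounding error $F$ has $|F_{ij}|\le u\beta_i$. Hence

$$\|A_\Delta^{-1}F\|=\|B^{1/2}A^{-1}B^{-1/2}F\|\le2un\le\epsilon/2.$$

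The relative error of $(A_\Delta+F)^{-1}$ is then at most $(\epsilon/2)/(1-\epsilon/2)\le\epsilon$. ∎

### 3.2 A lower bound for every number format

The next bound is a level-allocation argument of the kind standard in scalar quantization [8]. It uses a single row of the inverse. Theorem 1.1 therefore says that a backward-stable inverse needs essentially no more bits per entry than a single vector in the unit ball.

**Proposition 3.2.** *Let $n\ge4$ and $0<\epsilon\le1/16$. Suppose that every $A\in\mathcal A_n$ has an approximate inverse with entries in a fixed finite set $\mathcal Q$ and relative forward error at most $\epsilon$. Then $|\mathcal Q|\ge\lfloor\log_4n\rfloor/(16\epsilon)$.*

*Proof.* Let $K=\lfloor\log_4n\rfloor$. For $0\le k<K$, let $q_k$ count the points of $\mathcal Q$ in the interval $(2^{-k-1}/\sqrt K,\ 2^{-k}/\sqrt K)$. That interval contains a number $x_k$ at distance at least $2^{-k}/(4\sqrt K(q_k+1))$ from $\mathcal Q$.

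Let $x\in\mathbb R^n$ consist of $4^k$ copies of $x_k$ for each $k$, followed by zeros. Its last entry is zero and $\|x\|\le1$. Thus $A=I-e_nx^\top$ lies in $\mathcal A_n$, and $A^{-1}=I+e_nx^\top$. The error in the last row and Jensen's inequality give

$$4\epsilon^2\ge\frac1{16K}\sum_{k<K}\frac1{(q_k+1)^2}\ge\frac1{16(|\mathcal Q|/K+1)^2}.$$

Hence $|\mathcal Q|/K\ge1/(8\epsilon)-1\ge1/(16\epsilon)$. ∎

### 3.3 Rounding a matrix online

Consider the following game. Positions of an $n\times n$ matrix $E$, initially zero, are visited at most once each in a fixed order. At position $(i,j)$ we are offered two numbers $\xi^-\le0\le\xi^+$, which may depend on everything that happened before. We must set $E_{ij}$ to one of them. The *gap* is $g_{ij}=\xi^+-\xi^-$. The *random strategy* chooses with mean zero.

**Lemma 3.1.**

*(a) Suppose that the lines of $(g_{ij})$ always have norm at most $\gamma$. The random strategy gives $\Pr[\|E\|>\lambda]\le2n\exp(-2\lambda^2/\gamma^2)$. A deterministic strategy gives $\|E\|\le\gamma\sqrt{\ell/2}$.*

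*(b) Suppose that $g_{ij}\le\omega_{ij}$, where the matrix $(\omega_{ij})$ is known in advance and has lines of norm at most $\sigma$. A deterministic strategy gives $\|E\|\le\sigma$.*

*(c) If in (b) also $\omega_{ij}\le\sigma/\sqrt\ell$, the random strategy gives $\|E\|\le C_1\sigma$ with probability at least $1-1/(2n)$. Here $C_1\ge1$ is an absolute constant.*

*Proof.* See Appendix B.2. ∎

Part (a) follows Tropp's matrix martingale argument [19], and its deterministic version is in the spirit of Zouzias [24]. Part (b) adapts the interlacing families of Marcus, Spielman and Srivastava [15] to offers that are revealed online. Kyng, Luh and Song [13] treat biased choices that are known in advance. Part (c) reduces to a theorem of Bandeira and van Handel [3].

### 3.4 Diagonal sweep with write-back (DSW)

Rounding each entry of the exact inverse does not give a small backward error. For example, let $A_{ij}=(1-u/3)^{i-j}$ for $i\ge j$, with $nu\le1$. This matrix arises from a constant key and a constant gate. Its inverse is bidiagonal, and rounds to the inverse of the all-ones lower triangular matrix. The resulting perturbation of $A$ has entries at least $(i-j)u/4$ below the diagonal, and hence norm at least $u(n^2-1)/24$.

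We instead use error feedback, as in Babai's nearest plane algorithm [2] and GPTQ [7]. Two-sided variants [4, 5, 20] sweep over diagonals to reduce a weighted Frobenius error with fixed weights. Here we need the spectral norm of the nonlinear expression $\widetilde X^{-1}-A$, so the feedback uses the perturbed matrix itself.

> **Algorithm 1:** DSW$(A,t,h)$
>
> 1. Set $\widetilde X\gets I$ and $E\gets0$.
> 2. For each position $(i,j)$ with $i>j$, in order of increasing $i-j$:
>    - $p\gets-A_{ij}-\sum_{j<k<i}\widetilde X_{ik}(A_{kj}+E_{kj})$. Abort if $|p|>2$.
>    - $\widetilde X_{ij}\gets p$ rounded up or down in $\mathbb F_{t,h}$.
>    - $E_{ij}\gets p-\widetilde X_{ij}$.
> 3. Return $\widetilde X$.

We allow the computed $p$ to contain an arithmetic error $D_{ij}$ with $|D_{ij}|\le u/(8n^2)$. For this it suffices to hold $A$, $E$ and $p$ in binary fixed point with spacing $\rho\le u/(32n^3)$. The error in $p$ is then at most $2n\rho$, and the subtraction defining $E_{ij}$ is exact. These accumulators have $t+O(\log n)$ bits.

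**Theorem 3.1.** *Let $A\in\mathcal A_n$, and run DSW with the accumulators above.*

*(i) Let $h=1$ and $u\le\eta\le1/4$. Stochastic rounding gives backward error at most $\eta+u/4$, except with probability at most $2n\exp(-\eta^2/(8u^2))$.*

*(ii) Let $h=1$ and $u\le1/(32\sqrt\ell)$. There is a choice of rounding directions with backward error at most $8u$.*

*(iii) Let $h$ be the largest power of two not exceeding $1/\sqrt\ell$, and let $u\le c_2/\sqrt\ell$. Stochastic rounding gives backward error at most $C_2u$ with probability at least $1-1/n$. The constants $c_2,C_2>0$ are absolute.*

The two possible values of $E_{ij}$ form an offer in the game of Section 3.3, with gap zero if $p$ is a grid point. Lemma 3.1(b) does not apply directly, since the gap at a position depends on earlier roundings. We use the exact inverse $X=A^{-1}$ as a forecast. Call a position *planned* if $g_{ij}\le4u\langle X_{ij}\rangle$, and *unplanned* otherwise. The key observation is that unplanned gaps are of second order.

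**Lemma 3.2.** *Let $u\le\eta\le1/4$. Suppose that $\|E\|\le\eta$ when DSW has just computed $p$ at some position. Then $|p|<2$. Over the positions visited so far, including this one, the matrix of all gaps has lines of norm at most $4u$. The matrix of unplanned gaps has lines of norm at most $18u\eta$.*

*Proof.* Let $D$ contain the arithmetic errors so far, including the current one. Then $\|D\|\le u/(8n)$. Put $V=(A+E)^{-1}$ and $Y=(I+D)V$. The identity $Y(A+E)=I+D$ reads

$$Y_{ij}=D_{ij}-A_{ij}-E_{ij}-\sum_{j<k<i}Y_{ik}(A_{kj}+E_{kj}).$$

The sum involves only earlier subdiagonals. By induction, $Y$ equals $\widetilde X$ at every completed position, and equals $p$ at the current one. By (2), every visited position therefore has $g_{ij}\le2u\langle Y_{ij}\rangle$.

Lemma 2.1 gives $\|DV\|\le u/4$. The lines of $Y-I$ thus have norm at most $\sqrt3+u/4<1.8$. It follows that $|p|<2$, and that the lines of the gap matrix have norm at most

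$$2u\sqrt{1.8^2+n\mu^2}\le4u.$$

At an unplanned position,

$$g_{ij}\le2u\langle X_{ij}\rangle+2u|Y_{ij}-X_{ij}|\le\tfrac12g_{ij}+2u|Y_{ij}-X_{ij}|,$$

so $g_{ij}\le4u|Y_{ij}-X_{ij}|$. Now $V-X=-VEX=-XEV$. The first form bounds the rows of $V-X$ by $4\eta$, and the second does the same for the columns. Hence $Y-X$ has lines of norm at most $4\eta+u/4\le4.5\eta$. ∎

*Proof of Theorem 3.1.* In each case we fix a threshold $\eta\in[u,1/4]$. For the analysis, we freeze the process as soon as $\|E\|>\eta$, making all later offers $(0,0)$. Lemma 3.2, applied at the last step before freezing or termination, bounds all gaps of this process.

If the final matrix has $\|E\|\le\eta$, the process was never frozen and did not abort. In that case $\widetilde X(A+E)=I+D$, and

$$\|\widetilde X^{-1}-A\|\le\eta+\Big(n+\frac14\Big)\frac{\|D\|}{1-\|D\|}\le\eta+\frac u4.$$

It therefore suffices to bound the final $\|E\|$. Part (i) follows from Lemma 3.1(a) with $\gamma=4u$.

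For the other parts, we play two games at once. Planned offers go to the first game and unplanned offers to the second. At each position, the other game receives $(0,0)$. This gives $E=E'+E''$. The first game has the advance bound

$$\omega_{ij}=\min\{4u\langle X_{ij}\rangle,\ 2uh\},\qquad i>j.$$

Since $\|X-I\|\le1$, its lines have norm at most $4u\sqrt{1+n\mu^2}\le\sigma:=4.5u$. The second game satisfies the hypothesis of Lemma 3.1(a) with $\gamma=18u\eta$.

For (ii), take $\eta=7.75u$, which is at most $1/4$. The two deterministic strategies give

$$\|E\|\le4.5u+18u\eta\sqrt{\ell/2}\le4.5u+0.4\eta\le\eta.$$

For (iii), take $\eta=3C_1\sigma$, and choose $c_2\le1/32$ small enough that $\eta\le1/4$. Here $\omega_{ij}\le\sigma/\sqrt\ell$, so Lemma 3.1(c) gives $\|E'\|\le\eta/3$ except with probability $1/(2n)$. By Lemma 3.1(a),

$$\Pr[\|E''\|>2\eta/3]\le2n\exp\big(-1/(365u^2)\big)\le2ne^{-2\ell}=\frac1{2n}.\qquad∎$$

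**Complexity (DSW with stochastic rounding):** about $n^3/6$ multiply-adds in $n-1$ sequential steps, since each subdiagonal can be processed in parallel. We do not claim that the directions in part (ii) can be found in polynomial time.

Part (i) is informative at current chunk sizes. For bfloat16 and $n=128$, it gives backward error below $0.06$ on any input, except with probability $10^{-9}$. On the example that opens this subsection, rounding to nearest gives more than $2.6$.

*Proof of Theorem 1.1.* For the upper bound, apply Theorem 3.1(ii) with $t=\lceil\log(8/\epsilon)\rceil$, and count grid points by (1). Part (iii) gives the same count up to a constant factor. For forward error, the lower bound is Proposition 3.2. A backward error $\eta\le1/4$ implies a relative forward error of at most $4\eta$, which transfers each bound to the other notion. ∎

## 4 Conclusion

The input and the output of Delta-Rule inversion need very different precision. An input rounded to nearest needs $\log n$ additional bits. For $\epsilon\le c/\sqrt{\log n}$, the balanced inverse needs only $\log\log n$ additional bits, up to a constant. All of them can be spent on the exponent, even under a backward error requirement.

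Several questions remain. For fixed $\epsilon\le1/64$, our bounds place $w(n,\epsilon)$ between $\log\log n$ and $\frac32\log\log n$, up to additive constants. Our lower bound does not cover block-scaled or variable-length formats. Finally, we do not know whether inverses of this quality can be computed with $O(\log n)$ matrix products.

## A Chunkwise parallel form and the energy inequality

Put $z_i=\sqrt{\beta_i}\,v_i$. The state update can be written as

$$y_i=z_i-\sqrt{\beta_i}\,k_i^\top\operatorname{diag}(a_i)s_{i-1},\qquad s_i=\operatorname{diag}(a_i)s_{i-1}+\sqrt{\beta_i}\,y_ik_i.$$

**Chunkwise processing.** Unrolling one chunk gives $Ay=z-Ps_0$, where row $i$ of $P$ is $\sqrt{\beta_i}\,k_i^\top\Gamma_i$. The chunkwise algorithm computes $\widetilde y=\widetilde X(z-P\widetilde s_0)$ from its incoming state $\widetilde s_0$. It then forms the states from $\widetilde y$ by the second equation.

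**Energy inequality.** The gates are contractions and $\beta_i\le1$, so

$$\|s_i\|^2\le\|s_{i-1}\|^2+2y_i(z_i-y_i)+y_i^2=\|s_{i-1}\|^2+z_i^2-(y_i-z_i)^2.$$

Summing over the first $m$ tokens, across any number of chunks, gives

$$\|s_m\|^2+\|y-z\|^2\le\|s_0\|^2+\|z\|^2.\tag{3}$$

Without gates, this is the $H^\infty$ inequality for the LMS filter [9]. For one chunk with $s_0=0$ we have $z=Ay$, and (3) gives $2y^\top Ay\ge\|y\|^2$ for all $y$. Thus $A\in\mathcal A_n$.

*Proof of Proposition 2.1.* Let $E$ be block diagonal, with one block $\widetilde X^{-1}-A$ per chunk, truncated to the first $m$ tokens. It is lower triangular and $\|E\|\le\eta$. The computed quantities follow the exact recurrence with input $\widetilde z=z-E\widetilde y$. By (3),

$$\|\widetilde y\|\le\|s_0\|+2\|\widetilde z\|\le\|s_0\|+2\|z\|+2\eta\|\widetilde y\|,$$

so $\|\widetilde y\|\le2\|s_0\|+4\|z\|$. The difference $\widetilde s-s$ follows the exact recurrence with zero initial state and input $-E\widetilde y$. Applying (3) again gives $\|\widetilde s_m-s_m\|\le\eta\|\widetilde y\|$.

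If $z=0$, then (3) gives $\|\widetilde s_m\|^2\le\|s_0\|^2+\big(\eta^2-(1-\eta)^2\big)\|\widetilde y\|^2\le\|s_0\|^2$. ∎

## B Deferred proofs

### B.1 Proof of Proposition 2.2

Let $T_m$ be the strictly lower triangular all-ones matrix with its first $m$ rows set to zero. Let $\nu(a)$ be the norm of the operator on $L^2[0,1]$ with kernel $\mathbf 1\{y<x,\ x>a\}$. The step-function kernel of $T_m$ differs from this kernel, with $a=m/n$, only on diagonal squares of side $1/n$. Hence $\big|\|T_m\|-n\nu(m/n)\big|\le1$.

**Upper bound.** Let $J=\{j:\beta_j\le n^{-1/2}\}$ and $m=|J|$. The rows of $BL$ indexed by $J$ form a matrix of norm at most $\sqrt n$. The remaining rows, moved to the bottom in their original order, are entrywise dominated by $T_m$. Thus

$$\|A_\Delta\|\le n\nu(m/n)+\sqrt n+2.$$

Column $j$ of $A_\Delta^{-1}$ equals $B^{1/2}y$ for the input $z=B^{-1/2}e_j$ and $s_0=0$. For this input $s_j=k_j$, and (3) applied after token $j$ gives $\sum_{i>j}y_i^2\le1$. So every column of $A_\Delta^{-1}-I$ has norm at most $1$, and the columns of $A_\Delta^{-1}$ in $J$ form a matrix of norm at most $\sqrt m+1$.

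Since $A_\Delta^{-1}=B^{1/2}A^{-1}B^{-1/2}$, the other columns form a matrix of norm at most $2n^{1/4}$. Multiplying the bounds,

$$\kappa_2(A_\Delta)\le n^{3/2}\sup_{0<a<1}\sqrt a\,\nu(a)+O(n^{5/4}).$$

**Lower bound.** Take identical keys and all gates equal to one. Let $m=\lfloor an\rfloor$, with $\beta_j\to0$ for $j\le m$ and $\beta_j=1$ otherwise. Then $A_\Delta\to I+T_m$. Row $m+1$ of the inverse of this limit begins with $m$ entries equal to $-1$. As $\nu$ is nonincreasing, the limiting condition number is at least $\sqrt m\,(n\nu(a)-2)$.

**The constant.** The number $\nu(a)^2$ is the maximum of $\int_a^1F^2\big/\int_0^1(F')^2$ subject to $F(0)=0$. The kernel is nonnegative, so a maximizer can be taken nonnegative and nondecreasing. With $\omega=1/\nu(a)$, it is continuously differentiable and satisfies

$$F''=0\ \text{ on }(0,a),\qquad F''=-\omega^2F\ \text{ on }(a,1),\qquad F'(1)=0.$$

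Thus $F$ is proportional to $\cos(\omega(1-x))$ on $[a,1]$, with $\theta:=\omega(1-a)\in(0,\pi/2)$. Matching $F'/F$ at $a$ gives $a\omega=\cot\theta$, and so $\omega=\theta+\cot\theta$. Therefore

$$a\,\nu(a)^2=\frac{\cot\theta}{(\theta+\cot\theta)^3}.$$

The map $\theta\mapsto a=1/(1+\theta\tan\theta)$ is a bijection from $(0,\pi/2)$ onto $(0,1)$. Hence the supremum equals $c_*$. It is attained at $\theta\approx0.732$. ∎

### B.2 Proof of Lemma 3.1

Number the rounds $r=1,\dots,N$. If round $r$ visits $(i,j)$, put $a_r=i$, $b_r=n+j$ and

$$S_r=e_{a_r}e_{b_r}^\top+e_{b_r}e_{a_r}^\top\in\mathbb R^{2n\times2n}.$$

Let $\xi_r$ be the chosen number, $g_r$ the gap, and $H_r=\sum_{q\le r}\xi_qS_q$. The largest eigenvalue of $H_N$ is $\|E\|$.

**Part (a).** For $\theta>0$ define

$$\Phi_r=\operatorname{tr}\exp\Big(\theta H_r-\frac{\theta^2}8\sum_{q\le r}g_q^2S_q^2\Big),\qquad\Phi_0=2n.$$

Condition on the past and use the random strategy. Hoeffding's lemma, applied in an eigenbasis of $S_r$, gives $\ln\mathbb E\,e^{\theta\xi_rS_r}\preceq\theta^2g_r^2S_r^2/8$. Lieb's theorem states that $M\mapsto\operatorname{tr}\exp(C+\ln M)$ is concave on positive definite matrices, for every symmetric $C$ (see [19]). With Jensen's inequality, it gives $\mathbb E\,\Phi_r\le\Phi_{r-1}$.

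The matrix $\sum_qg_q^2S_q^2$ is diagonal with entries at most $\gamma^2$. Thus $\Phi_N\ge\exp(\theta\|E\|-\theta^2\gamma^2/8)$. Markov's inequality with $\theta=4\lambda/\gamma^2$ proves the tail bound.

In every round, one of the two choices does not increase $\Phi_r$. Always taking such a choice, with $\lambda=\gamma\sqrt{\ell/2}$ and the corresponding $\theta$, gives $\|E\|\le\lambda$.

**Part (b).** Let $\partial_r=\partial^2/\partial z_{a_r}\partial z_{b_r}$. For a real symmetric $H$ and $v\in[0,\infty)^N$, define the monic polynomial of degree $2n$

$$\chi[H;v](x)=\prod_{r=1}^N(1-v_r\partial_r)\det(\operatorname{diag}(z)-H)\Big|_{z=x\mathbf 1}.$$

A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We use two published facts.

- If $P$ and $Q$ are stable, then $P(-\partial/\partial z)Q$ is stable or zero [14].
- If two real monic polynomials have the same degree and all their convex combinations are real-rooted, then the smaller of their largest roots is at most the largest root of any such combination [15, §4].

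Both $\det(\operatorname{diag}(z)-H)$ and $1-v_rz_{a_r}z_{b_r}$ are stable. By the first fact, $\chi[H;v]$ is real-rooted. Denote its largest root by $\Lambda[H;v]$.

*Step 1: $\Lambda[H;v]$ is nondecreasing in each $v_r$.* Write $\chi=P-v_rQ$, where $P$ and $Q$ are monic of degrees $2n$ and $2n-2$ and do not depend on $v_r$. Their common roots do not move, so we cancel them and put $f=P/Q$. By real-rootedness, $f$ takes nonnegative values only at real points.

If $f'(x)=0$ and $f(x)>0$ at a real $x$, the local expansion of $f$ gives nearby non-real points with positive values. So no such critical point exists. Since $f(x)\to\infty$ as $x\to\infty$, there is an $x_0$ such that $f$ increases from $0$ to $\infty$ on $[x_0,\infty)$. The largest solution of $f(x)=v_r$ therefore increases with $v_r$.

*Step 2: one round.* Let $\tau_r=\omega_{ij}/2$ for the position visited in round $r$. Put $v^{(r)}=(0,\dots,0,\tau_{r+1}^2,\dots,\tau_N^2)$.

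The determinant $\det(\operatorname{diag}(z)-H-\xi S_r)$ is quadratic in $\xi$. Its coefficient of $\xi^2$ is $-\partial_r\det(\operatorname{diag}(z)-H)$, and this coefficient does not change when a multiple of $S_r$ is added to $H$. Hence, for any random choice $\xi$ from the offer,

$$\mathbb E\,\chi[H_{r-1}+\xi S_r;\ v^{(r)}]=\chi\big[H_{r-1}+(\mathbb E\xi)S_r;\ v^{(r)}+(\operatorname{Var}\xi)e_r\big].$$

All convex combinations of the two candidate polynomials are thus real-rooted. The mean-zero choice has variance $|\xi^-\xi^+|\le g_r^2/4\le\tau_r^2$. By the second fact and Step 1, one of the two choices gives

$$\Lambda[H_r;v^{(r)}]\le\Lambda[H_{r-1};v^{(r-1)}].$$

This choice needs no knowledge of future offers. After the last round, $\|E\|=\Lambda[H_N;0]\le\Lambda[0;v^{(0)}]$.

*Step 3: the initial polynomial.* The polynomial $\chi[0;v^{(0)}]$ is the matching polynomial of the graph with edges $\{a_r,b_r\}$ and weights $\tau_r^2$. The weights at each vertex sum to at most $\sigma^2/4$. We use the argument of Heilmann and Lieb [10]. The matching polynomials $M_U$ of induced subgraphs satisfy $M_\emptyset=1$ and, for $a\in U$,

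$$M_U=xM_{U\setminus\{a\}}-\sum_{b\in U\setminus\{a\}}\tau_{ab}^2M_{U\setminus\{a,b\}}.$$

For $x\ge\sigma>0$, induction on $|U|$ gives $M_U(x)>0$ and

$$\frac{M_U(x)}{M_{U\setminus\{a\}}(x)}\ge\sigma-\frac{\sigma^2/4}{\sigma/2}=\frac\sigma2.$$

Therefore $\Lambda[0;v^{(0)}]\le\sigma$.

**Part (c).** Let $Z$ have independent centered Gaussian entries with standard deviations $\sqrt{\pi/2}\,\omega_{ij}$.

The expectation of a convex function does not decrease when a mean-zero variable in $[-\omega_{ij},\omega_{ij}]$ is replaced by a uniform choice of $\pm\omega_{ij}$. By Jensen's inequality, conditioning on the sign, the same holds when this choice is replaced by $Z_{ij}$. Make these replacements from the last round to the first, each time conditioning on the earlier rounds. This gives

$$\mathbb E\,e^{\theta\|E\|}\le\mathbb E\,e^{\theta\|Z\|}\qquad(\theta>0).$$

By [3, Theorem 3.1], a matrix with independent centered Gaussian entries has expected norm $O(\sigma_1+\sigma_*\sqrt{\ln n})$. Here $\sigma_1$ bounds the lines of the matrix of standard deviations, and $\sigma_*$ bounds its entries. Hence $\mathbb E\|Z\|\le C_0\sigma$ for an absolute constant $C_0$.

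As a function of the underlying standard Gaussians, $\|Z\|$ is Lipschitz with constant $\sigma\sqrt{\pi/(2\ell)}$. Gaussian concentration gives

$$\mathbb E\,e^{\theta\|Z\|}\le\exp\Big(\theta C_0\sigma+\frac{\pi\theta^2\sigma^2}{4\ell}\Big).$$

Taking $\theta=\ell/\sigma$ and $C_1=C_0+2$, we obtain $\Pr[\|E\|>C_1\sigma]\le e^{-(2-\pi/4)\ell}\le1/(2n)$. ∎
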